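# Loss of Accuracy under Client Scheduling in Federated Learning: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of federated learning (FL) depends on which clients reach the server. The main theorem of Wadu, Samarakoon and Bennis bounds the loss of accuracy by a geometric term whose rate is the average fraction of data scheduled. That theorem is false as stated, so it has no proof at full strength. We refute it with ridge regression. We then give a short, self-contained proof of a corrected bound of the same form, valid for every schedule. Under explicit conditions it yields the original inequality with its original constants. Finally, we show that among bounds using only the schedule, the right exponent is the number of complete sweeps through the clients.

## I. Introduction

In FL over wireless links, only some clients can upload in each round. Designing a scheduler therefore calls for a bound relating its decisions to the final training loss. Theorem 1 of [1] asserts that, after $T$ rounds,

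$$
\varepsilon(T)\le D\big(1-(1-\beta)\bar d\big)^T,\qquad \bar d=\frac1T\sum_{t\le T}\sum_{k\le K}\frac{D_k}{D}s_k(t). \tag{1}
$$

Here client $k$ holds $D_k$ of the $D$ samples, $s_k(t)$ indicates whether it is scheduled, and $\beta$ is the local accuracy. The scheduling policy of [1] is derived from this bound.

The underlying analysis goes back to stochastic dual coordinate ascent [2], where a shortened step is shown to gain a fixed fraction of the duality gap. A recent compact account, for exact updates of uniformly random coordinates, is [3]. In [4], the method is distributed using inexact local subproblems. Random dropouts are treated in [5], and wireless scheduling in [6]. The closest result to our corrected bound is in [7], where progress is tied to the selected coordinates' share of the duality gap and selection by largest gap is proposed. In [8], a different algorithm is analyzed over epochs in which every worker reports.

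This work makes three contributions.

1. We disprove (1), under both partial and full participation (Theorem 1).
2. We prove it for every schedule after two changes: data shares become gap shares, and a conditioning factor enters the rate (Theorem 2). The argument streamlines those of [2], [4], [7].
3. We give upper and lower bounds that depend on the schedule only through its number of sweeps, however long these are (Theorem 3).

Section II fixes the model, and Section III states the results. Section IV evaluates them numerically, and Section V concludes. The proofs are in the Appendix and rely on none of the cited results.

## II. System Model and Problem Formulation

### A. Client scheduling

The samples are partitioned into nonempty sets $\mathcal D_1,\dots,\mathcal D_K$ of sizes $D_k$. In round $t$, the server selects at most $B\le K$ clients, recorded by $s_k(t)\in\{0,1\}$. Channel and computing constraints only restrict the available schedules, so we need not model them.

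### B. Model training

The training loss and its centralized optimum are

$$
F(w)=\frac1D\sum_{i}f_i(x_i^\top w)+\xi\varrho(w),\qquad F_0=\min_w F(w),\qquad \xi>0 .
$$

No hypotheses accompany (1), but its proof draws on [6], which assumes smooth losses and a strongly convex regularizer. Accordingly, each $f_i\ge0$ is convex with a $1/\mu$-Lipschitz derivative, and $\varrho\ge0$ is finite and $1$-strongly convex.

Let $X$ have columns $x_i$, and let $X_k$ be the block of client $k$. Fix $\eta>0$ such that

$$
\Big\|\sum_kX_k\delta_k\Big\|^2\le\eta\sum_k\|X_k\delta_k\|^2\quad\text{for all }\delta. \tag{2}
$$

The usual choice $\eta=K$ is always admissible. Using the spectral norm, put

$$
\chi_k=\frac{\|X_k\|^2}{\mu\xi D},\qquad \kappa=\frac1{1+\eta\max_k\chi_k}.
$$

## III. Bounding the Loss of Accuracy via Local Duality Gaps

### A. Decoupling via the Lagrangian

With $f_i^*(u)=\sup_z\{uz-f_i(z)\}$, define

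$$
L(w,\theta)=\xi\varrho(w)-\frac1D\sum_i\big[f_i^*(-\theta_i)+\theta_ix_i^\top w\big],\qquad \psi(\theta)=\min_wL(w,\theta).
$$

A convex function is the supremum of its tangent lines, so $F(w)=\sup_\theta L(w,\theta)$ and $\psi\le F_0$.

Training starts from $\theta(0)=0$. The model $w(t)$ minimizes $L(\cdot,\theta(t))$; it is the vector $\nabla\varrho^*(v)$ of [1]. That paper uses one symbol for the dual and primal losses of accuracy, which we separate:

$$
\varepsilon(t)=F_0-\psi(\theta(t)),\qquad \varepsilon_P(t)=F(w(t))-F_0 .
$$

In [1] the dual loss is measured from $\sup\psi$. This equals $F_0$, as Theorem 2 with full participation shows.

In round $t$, write $\theta=\theta(t-1)$ and $w=w(t-1)$. For $\delta\in\mathbb R^{D_k}$, set

$$
h_k(\delta)=\frac1D\sum_{i\in\mathcal D_k}\big[f_i^*(-\theta_i)-f_i^*(-\theta_i-\delta_i)-\delta_ix_i^\top w\big],\qquad
g_k(\delta)=h_k(\delta)-\frac{\eta\|X_k\delta\|^2}{2\xi D^2}.
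$$

Up to an additive constant, $g_k$ is the local objective [1, eq. (8)], with the gradient in its linear term restored as in [6, eq. (14)]. Each scheduled client finds $\Delta\theta_k$ satisfying

$$
\sup g_k-g_k(\Delta\theta_k)\le\beta\,g_k(\Delta\theta_k),\qquad \beta\in(0,1). \tag{3}
$$

This is [1, eq. (10)] with the denominator cleared. The update is $\theta_k(t)=\theta_k(t-1)+s_k(t)\Delta\theta_k$.

The *local gap* of client $k$ at the start of round $t$ is $G_k(t)=\sup h_k\ge0$, which the client can compute itself. Since $\sum_kh_k(\delta_k)=L(w,\theta+\delta)-L(w,\theta)$,

$$
\sum_kG_k(t)=F(w)-\psi(\theta)=\varepsilon(t-1)+\varepsilon_P(t-1). \tag{4}
$$

### B. Failure of the data-weighted bound

**Theorem 1.** *Take $x_i=e_i\in\mathbb R^D$, $f_i(z)=(z-1)^2/2$, $\varrho(w)=\|w\|^2/2$ and $\eta\ge1$. Put*

$$
c=\frac1{\xi D},\qquad \lambda=1-\sqrt{\frac{\beta}{1+\beta}},\qquad r=\Big(1-\lambda\frac{1+c}{1+\eta c}\Big)^2 .
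$$

*There are local updates with positive gains and equality in (3) such that, for every schedule,*

$$
\varepsilon(T)=\frac1{2(1+c)}\sum_k\frac{D_k}{D}\,r^{\sum_ts_k(t)},\qquad \varepsilon_P(T)=c\,\varepsilon(T). \tag{5}
$$

*Hence (1) fails for both losses and all large $T$ in each of these cases:*

*(a) the same nonempty proper subset of clients is scheduled in every round;*

*(b) all clients are always scheduled and $r>\beta$.*

*Proof.* See Appendix A. ∎

For $B<K$, case (a) includes always scheduling the $B$ largest clients, which minimizes the right side of (1). This failure does not depend on our reading of the update rule: Appendix A extends it to any method that hears only the scheduled clients.

The two cases correspond to two steps in [1, Appendix A]. First, the scheduled clients' share of the progress is replaced by their share of the data, without justification. Second, a factor $\bar s\in(0,1)$ is quoted from [6] and then dropped.

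### C. The corrected bound

Let $\pi_k(t)=G_k(t)/\sum_jG_j(t)$, with $\pi_k(t)=D_k/D$ if all gaps vanish. Define

$$
\bar\pi=\frac1T\sum_{t\le T}\sum_{k\le K}\pi_k(t)s_k(t),\qquad \gamma=\frac{\kappa}{1+\beta}.
$$

**Theorem 2.** *For every schedule, adaptive or not,*

$$
\varepsilon(T)\le F_0\,(1-\gamma\bar\pi)^T,\qquad \varepsilon_P(T)\le\Big(\frac1\kappa-1\Big)\varepsilon(T).
$$

**Corollary.** *Suppose $F_0\le D$ and $\kappa\ge1-\beta^2$. Then (1) holds exactly as printed whenever $\bar\pi\ge\bar d$. In addition:*

*(a) it holds if each round schedules the clients with the largest $G_k(t)/D_k$, in any number, which includes full participation;*

*(b) it holds with expectations on both sides if, given the past, every client is scheduled in round $t$ with the same nonrandom probability $p_t$.*

*If also $\kappa\ge1/2$, these conclusions hold for $\varepsilon_P$.*

*Proof.* See Appendix B. ∎

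### D. A bound in terms of the schedule alone

Unlike $\bar d$, the quantity $\bar\pi$ depends on the iterates. To remove this dependence, let $\tau_0=0$, and let $\tau_m$ be the first round such that every client is scheduled in $(\tau_{m-1},\tau_m]$. Call this interval a *sweep*. Let $N$ be the number of sweeps completed by round $T$, and put $\chi=\sum_k\chi_k$.

**Theorem 3.** *For every schedule,*

$$
\varepsilon(T)\le\big(1-\tfrac12\gamma e^{-2\chi}\big)^N\varepsilon(0).
$$

*Conversely, for $K\ge2$ and every schedule fixed in advance, there is a ridge regression problem with $\kappa\ge1/17$ and $\chi\le8K$ on which exact local updates give*

$$
\varepsilon(T)\ge4^{-(2N+1)}\varepsilon(0)>0 .
$$

*Proof.* See Appendix C. ∎

If all $\|x_i\|\le R$, then $\chi\le R^2/(\mu\xi)$, whatever the number of clients.

### E. Optimality and simplicity of the argument

Both changes made in Theorem 2 are needed. By Theorem 1(a), no positive constant in place of $1-\beta$ rescues the data weights. Under full participation, the relative decrease per round in (5) is

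$$
1-r\le2(1+c)\kappa\lambda\le2(1+c)\gamma ,
$$

because $\kappa=1/(1+\eta c)$ there and $\lambda\le\lambda(2-\lambda)=1/(1+\beta)$. Letting $\eta=K=D\to\infty$ with $\xi$ fixed keeps $\kappa$ fixed and sends $c$ to zero. Thus $\gamma$ is optimal up to a factor of two. We make no such claim for the constant $e^{-2\chi}$.

The proof of Theorem 2 consists of one completed square, one rescaling and the arithmetic–geometric mean inequality. The first step is the separable lower bound of [4], obtained here without the conjugate of $\varrho$ or its smoothness. The second is the shortened step of [2], applied to all directions at once, so that no test direction has to be constructed. No dual optimum or strong duality is used.

## IV. Numerical Results

The table evaluates (1) and (5) for equal dataset sizes, with $K=\eta=10$, $\beta=0.7$ and $T=100$. The first row uses the values of $K,B,D,\xi,\beta,T$ from the experiments in [1].

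| Schedule | $D$ | $\xi$ | Bound (1) | $\varepsilon(T)$ | $\varepsilon_P(T)$ |
|---|---|---|---|---|---|
| Same six clients | 6000 | 1 | $<1.5\cdot10^{-5}$ | $>0.19$ | $>3.3\cdot10^{-5}$ |
| All clients | 10 | 0.1 | $\approx3.2\cdot10^{-15}$ | $\approx3.5\cdot10^{-7}$ | $\approx3.5\cdot10^{-7}$ |

For a positive example, keep the parameters of the first row and use the logistic loss with $\|x_i\|\le1$. Then $\mu=4$, $F_0\le\log2$ and $\kappa\ge0.8>1-\beta^2$. By the Corollary, scheduling the six largest local gaps makes (1) valid for both losses.

## V. Conclusion

The fraction of scheduled data does not control the loss of accuracy, and Theorem 1 of [1] is false. The fraction of scheduled duality gap does control it, by a short argument that recovers the original formula under explicit conditions. A scheduler that cannot observe the gaps obtains a guarantee by completing sweeps.

## Appendix

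### A. Proof of Theorem 1

Here $f_i^*(-\theta_i)=\theta_i^2/2-\theta_i$ and $w=c\theta$. With $u=\mathbf 1-(1+c)\theta$, substitution gives

$$
\psi(\theta)=\frac{1-\|u\|^2/D}{2(1+c)},\qquad F(w)=\frac{1+c\|u\|^2/D}{2(1+c)},\qquad
g_k(\delta)=\frac1D\Big(u_k^\top\delta-\frac{1+\eta c}{2}\|\delta\|^2\Big).
$$

Hence $F_0=1/(2(1+c))$, $\varepsilon=F_0\|u\|^2/D$ and $\varepsilon_P=c\varepsilon$.

Choose $\Delta\theta_k=\lambda u_k/(1+\eta c)$. Its gain is $(2\lambda-\lambda^2)\sup g_k=\sup g_k/(1+\beta)$, so (3) is an equality. Each such update multiplies $\|u_k\|^2$, initially $D_k$, by $r>0$ and leaves the other blocks unchanged. This proves (5).

In case (a), (5) is bounded away from zero while the right side of (1) tends to zero. In case (b), (5) is a positive multiple of $r^T$ while the right side of (1) is $D\beta^T$. ∎

To extend (a) to any method that hears only the scheduled clients, change the labels of all other clients from $1$ to $-1$. The output $w$ does not change. With label $y_i=\pm1$, coordinate $i$ contributes

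$$
\frac{1+c}{2cD}\Big(w_i-\frac{cy_i}{1+c}\Big)^2
$$

to $F(w)-F_0$. The average over the two signs is at least $c/(2D(1+c))$. So for each $T$, one of the two labelings has $\varepsilon_P(T)$ at least $c/(2(1+c))$ times the unscheduled fraction of the data. For randomized methods the same holds in expectation.

### B. Proof of Theorem 2 and its Corollary

We first recall why $h_k$ is strongly concave (a standard fact; compare [3]). Smoothness gives $f_i(z)=\min_b\{f_i(b)+f_i'(b)(z-b)+(z-b)^2/(2\mu)\}$, and therefore

$$
f_i^*(u)=\sup_b\big\{ub-f_i(b)+\tfrac\mu2(u-f_i'(b))^2\big\}.
$$

Thus $f_i^*(u)-\mu u^2/2$ is a supremum of affine functions, hence convex. As $h_k(0)=0$,

$$
h_k(a\delta)\ge a\,h_k(\delta)+a(1-a)\frac{\mu\|\delta\|^2}{2D},\qquad 0<a\le1. \tag{6}
$$

*Step 1: local gains add.* The point $w$ minimizes the $\xi$-strongly convex function $L(\cdot,\theta)$. So for all $z$ and $\delta$,

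$$
\begin{aligned}
L(w+z,\theta+\delta)&=L(w+z,\theta)+\sum_kh_k(\delta_k)-\frac{z^\top X\delta}{D}\\
&\ge\psi(\theta)+\sum_kh_k(\delta_k)+\frac\xi2\|z\|^2-\frac{z^\top X\delta}{D}.
\end{aligned}
$$

The last two terms sum to at least $-\|X\delta\|^2/(2\xi D^2)$. Minimizing over $z$ and using (2),

$$
\psi(\theta+\delta)-\psi(\theta)\ge\sum_kg_k(\delta_k). \tag{7}
$$

*Step 2: each gain is a fixed fraction of the local gap.* Since $\eta\chi_k\kappa\le1-\kappa$, the quadratic penalty in $g_k(\kappa\delta)$ is at most $\kappa(1-\kappa)\mu\|\delta\|^2/(2D)$. By (6), $g_k(\kappa\delta)\ge\kappa h_k(\delta)$ for every $\delta$. Taking suprema,

$$
\sup g_k\ge\kappa\,G_k(t). \tag{8}
$$

*Step 3: multiply over rounds.* Apply (7) to the actual update, and use $g_k(0)=0$, (3) and (8):

$$
\varepsilon(t-1)-\varepsilon(t)\ge\gamma\sum_ks_k(t)G_k(t). \tag{9}
$$

By (4), $G_k(t)\ge\pi_k(t)\varepsilon(t-1)$. Also $\psi(0)=\xi\min\varrho+\frac1D\sum_i\inf f_i\ge0$, so $\varepsilon(0)\le F_0$. The arithmetic–geometric mean inequality now gives

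$$
\varepsilon(T)\le F_0\prod_{t\le T}\Big(1-\gamma\sum_k\pi_k(t)s_k(t)\Big)\le F_0(1-\gamma\bar\pi)^T .
$$

At any iterate, the left side of (7) is at most $\varepsilon$. Hence (8) and (4) give $\varepsilon\ge\sum_k\sup g_k\ge\kappa(\varepsilon+\varepsilon_P)$, which is the bound on $\varepsilon_P$. ∎

For the Corollary, $\kappa\ge1-\beta^2$ means $\gamma\ge1-\beta$, which proves the first claim.

In (a), the gap per sample among the scheduled clients is at least the overall gap per sample. Their gap share is therefore at least their data share in every round.

In (b), conditional expectation in (9), together with (4), gives $\mathbb E\varepsilon(t)\le(1-\gamma p_t)\mathbb E\varepsilon(t-1)$. The average of the $p_t$ is $\mathbb E\bar d$, so

$$
\mathbb E\varepsilon(T)\le D\big(1-(1-\beta)\mathbb E\bar d\big)^T\le\mathbb E\big[D(1-(1-\beta)\bar d)^T\big],
$$

the last step by Jensen's inequality. Finally, $\kappa\ge1/2$ gives $\varepsilon_P\le\varepsilon$. ∎

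### C. Proof of Theorem 3

*Upper bound.* By (9), $\varepsilon$ never increases, so it suffices to treat one sweep. Number its rounds $1,\dots,m$. Number the clients so that their first scheduled rounds satisfy $t_1\le\dots\le t_K$. Put $A_k=\sum_{j\le k}G_j(1)$, with $A_0=0$.

Fix $k$, and let $\theta'=\theta(t_k-1)$ and $z=w(t_k-1)-w(0)$. The vector $\theta'$ differs from $\theta(0)$ only in blocks $j<k$. Monotonicity and strong convexity give

$$
\psi(\theta(0))+\frac\xi2\|z\|^2\le\psi(\theta')+\frac\xi2\|z\|^2\le L(w(0),\theta')\le\psi(\theta(0))+A_{k-1}.
$$

Thus $\|z\|^2\le2A_{k-1}/\xi$, however many rounds have passed.

Let $h_k$ be the function of round $t_k$. Block $k$ has not yet moved, so the corresponding function of round 1 is $h_k(\delta)+z^\top X_k\delta/D$. By (6) with $a=1/2$, we have $h_k(\delta)\le2G_k(t_k)-\mu\|\delta\|^2/(4D)$. Maximizing over $\delta$,

$$
G_k(1)\le2G_k(t_k)+\frac{\|X_k^\top z\|^2}{\mu D}\le2G_k(t_k)+2\chi_kA_{k-1}.
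$$

Hence $A_k\le e^{2\chi_k}A_{k-1}+2G_k(t_k)$. Iterating this, and using (4) and (9),

$$
\varepsilon(0)\le A_K\le2e^{2\chi}\sum_kG_k(t_k)\le\frac{2e^{2\chi}}{\gamma}\big(\varepsilon(0)-\varepsilon(m)\big).
$$

This is the stated contraction for one sweep.

*Lower bound.* We adapt to the given schedule the tridiagonal construction of [9], which was split between machines in [10].

For $m\le N$, let $k_m$ be a client whose first appearance in sweep $m$ is in round $\tau_m$. Let $k_{N+1}$ be a client absent from $(\tau_N,T]$. Take $n=2N+1$ samples. Give sample $2m-1$ to $k_m$, and sample $2m$ to any client other than $k_m$. Give each client one more sample with zero feature and zero label; its dual variable stays zero and is ignored below.

Choose $f_i(z)=(z-y_i)^2/2$, $\varrho=\|w\|^2/2$, $\xi=1/D$, and

$$
y=(2,0,\dots,0),\qquad x_i=\sqrt2\,(e_i-e_{i+1})\ \ (i<n),\qquad x_n=\sqrt2\,e_n-e_{n+1}.
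$$

Each feature coordinate occurs in at most two samples, so we may take $\eta=2$. The absolute row sums of $X^\top X$ are at most 8, so $\chi_k\le8$. Hence $\kappa\ge1/17$ and $\chi\le8K$.

We have $D\psi(\theta)=y^\top\theta-\frac12\theta^\top Q\theta$, where $Q=I+X^\top X$ is tridiagonal with diagonal $(5,\dots,5,4)$ and adjacent entries $-2$. The solution of $Q\theta^\star=y$ is $\theta^\star_i=2^{-i}$. Therefore

$$
\varepsilon(0)=\frac1{2D},\qquad \varepsilon(T)\ge\frac{\|\theta(T)-\theta^\star\|^2}{2D},
$$

and it remains to show that $\theta_n(T)=0$.

Suppose a round starts with $\theta_j=0$ for all $j\ge i$. A client that does not hold sample $i$ then leaves these entries zero. Indeed, its samples before $i$ are orthogonal to its samples after $i$, so its strictly concave quadratic $g_k$ splits into two parts, and the part after $i$ has no linear term.

Now assume $\theta_j(\tau_{m-1})=0$ for all $j\ge2m-1$, as holds for $m=1$. This persists while $k_m$ is absent. In round $\tau_m$, every client lacks sample $2m-1$ or sample $2m$, so $\theta_j(\tau_m)=0$ for all $j\ge2m$. By induction, $\theta_n(\tau_N)=0$. The owner $k_{N+1}$ of sample $n$ is not scheduled in $(\tau_N,T]$, so $\theta_n(T)=0$. ∎
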